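# Deep Layer-wise Networks with Closed-Form Weights Can Miss the Optimum at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Masoomi, Gretton and Dy (2022) propose to replace backpropagation by setting the weights of each Gaussian layer to the class sums of its inputs. They claim that suitable bandwidths then drive the HSIC objective monotonically to its optimum, unless identical samples have conflicting labels. We study two questions. First, *how much of the optimum can these weights guarantee?* Second, *can the objective be made to improve at every layer?* With $N$ distinct inputs per class and a small fraction of corrupted labels, the guaranteed fraction of the optimum is asymptotically $3\pi^2/(8\log^2N)$. Two layers attain it, and no depth or choice of bandwidths improves it. The optimum can be out of reach even without corruption, as we show on a dataset of 1000 samples. When all samples are distinct, a nearly optimal network may have to fall to the value of the identity kernel before it can improve appreciably.

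## 1 INTRODUCTION

Training one layer at a time is a long-standing alternative to backpropagation (BP). Wu et al. (2022) give a particularly simple version in which no weight is optimized. The activation is the feature map of a Gaussian kernel, and each weight vector is the sum of the activations in one class, called its Kernel Mean Embedding. Only one bandwidth per layer is left to choose.

Their Theorem 1 states that, from any initial risk, some bandwidths make the Hilbert Schmidt Independence Criterion (HSIC) increase strictly to its global optimum. Their Theorem 2 identifies the limit as the class indicator, which they name the Neural Indicator Kernel (NIK). We determine how far this guarantee extends by answering two questions.

1. *How much of the optimum can closed-form weights guarantee?*
2. *Can the objective be made to improve at every layer?*

Question 1 arises as soon as inputs repeat, as they do in categorical data. The main text of Wu et al. allows repeated samples whose labels agree, while their proof assumes that all samples are distinct. We show that the claim is false under the weaker hypothesis. If a small fraction of the labels may also be wrong, the guarantee falls to $\Theta(1/\log^2 n)$ of the optimum on $n$ samples, although two layers with trained weights remain nearly optimal.

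Question 2 matters because the objective is used to decide when to stop adding layers. The answer is negative even for distinct samples, and we find how far the objective can be forced to fall.

**Related Work.** HSIC (Gretton et al., 2005) is used as a layer-wise objective by Ma et al. (2020) and Pogodin and Latham (2020). Convergence to NIK is a form of neural collapse (Papyan et al., 2020). Beaglehole et al. (2024) prove approximate collapse for another BP-free network, in an idealized kernel model with full-rank data. O'Shea and Rajendran (2025) also obtain closed-form layers. Both of these methods solve a regression problem at each layer.

On the negative side, Sakamoto and Sato (2024) observe losses of HSIC during layer-wise training. Z. Wu et al. (2026) relate the weakness of Forward-Forward training to the contraction of kernels with depth. Our bounds concern a different rule and hold for every setting of its free parameters. We know of no earlier bound of this kind for closed-form weights.

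The small-bandwidth layer in our positive results is due to Wu et al. (2022). Restricting a dynamical system to symmetric states, and averaging over logarithmically many scales, are standard techniques.

## 2 MODELING CLOSED-FORM NETWORKS

**Layer Construction.** Let $Y$ hold the one-hot labels $y_i$ of $n$ samples. Layer $l$ has a preactivation $Z_l$ with rows $z_i$, and an activation $R_l$ with rows $r_i$. They satisfy
$$K_l(i,j)=\langle r_i,r_j\rangle=e^{-t_l\|z_i-z_j\|^2},\qquad t_l=1/(2\sigma_l^2).$$
The weight in Eq. (5) of Wu et al. is $W_s=R_l^TY$, up to a positive scalar. Therefore
$$Z_{l+1}=K_lY. \tag{1}$$
A *closed-form network* is any sequence $t_1,t_2,\ldots>0$, which may depend arbitrarily on the data. Since the bandwidths are free, we may translate and rescale each $Z_l$.

The first preactivation $Z_1=XX^TY$ is linear in the data $X$, so it can fail trivially by merging different samples. To exclude this, we treat the rows of $Z_1$ as the *inputs*. Up to scale, each of our examples equals $XX^TY$ for some $X$ on which no such merging occurs.

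**Network Objective.** Let $H$ be the centering matrix, let $\Gamma=HYY^TH$, and let $\bar r$ be the mean activation. The objective at layer $l$ is
$$\mathcal H_l=\operatorname{Tr}(\Gamma K_l)=\sum_a\Big\|\sum_{i:\,y_i=a}(r_i-\bar r)\Big\|^2. \tag{2}$$
A dataset is *clean* if it has $\tau\ge2$ classes of $m$ samples each and equal inputs have equal labels. Then $\Gamma=YY^T-\mathbf 1\mathbf 1^T/\tau$. The optimum is attained by NIK and equals
$$\mathcal H^*=(\tau-1)m^2.$$
The identity kernel has value $\mathcal H^*/m$.

**Corrupted Labels.** Start with a clean dataset that has at most $N$ distinct inputs per class. Change at most $\eta n$ labels, to old or new labels, where $\eta\le1/2$. We call the result an *$(\eta,N)$-dataset*. Eqs. (1) and (2) use the changed labels, and $\mathcal H^*$ still denotes $(\tau-1)m^2$.

Trained weights lose little from this change. Distinct inputs have linearly independent activations, so one unit weight vector in layer 2 can send each original class to its own point. The kernel $K_2$ can therefore approach NIK of the original labels. Cauchy–Schwarz in Eq. (2), against the vectors $e_a-\mathbf 1/\tau$, shows that this kernel has value at least $(1-2\eta)^2\mathcal H^*$.

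**Why Are Distinct Samples Easy?** As $t_l\to\infty$, Eq. (1) sends each sample to the vector of label counts at its current position. If all positions are distinct, this vector is its own label, and the next layer can approach NIK. This is the argument of Wu et al. When inputs repeat, it sends inputs of different frequencies to different points, and later layers must bring them together.

## 3 ANALYZING CLOSED-FORM NETWORKS

Our main result shows that, in the worst case, the later layers contribute nothing. Let $J=3\pi^2/8$. The proof is in App. A.

**Theorem 1.** *There is an absolute constant $C$ such that:*

*I. For every $\eta\in(0,1/2]$ and all sufficiently large $N$, there is an $(\eta,N)$-dataset with at most $N^{C/\eta^2}$ samples on which every closed-form network satisfies*
$$\mathcal H_l\le\frac{J}{\log^2N}\,\mathcal H^*\qquad\forall\, l\ge1.$$

*II. For every $\delta>0$ there is an $\eta>0$ such that, for all sufficiently large $N$, every $(\eta,N)$-dataset has a closed-form network with*
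$$\mathcal H_2\ge\frac{J-\delta}{\log^2N}\,\mathcal H^*.$$

In the hard dataset, the input frequencies within each class follow Zipf's law, and each input occasionally receives a label used nowhere else. We show that any two inputs of a class are always in one of two situations. Either their class-dependent components are still their label counts, or they are much farther from each other than from the corresponding inputs of other classes.

Intuitively, a narrow kernel restores the label counts. These are spread evenly over about $\log N$ scales, and a bandwidth serves only one scale. Since HSIC is quadratic, this gives $1/\log^2N$. A wider kernel lets all the classes act on an input together. Their combined effect separates inputs by frequency far more than by class.

Taking $N=\lfloor n^{\eta^2/C}\rfloor$ in Part I and $N=n$ in Part II gives the rate in the sample size.

**Corollary 1.** *Fix a sufficiently small $\eta>0$. Among $(\eta,n)$-datasets with at most $n$ samples, the worst-case value of $\sup\mathcal H_l/\mathcal H^*$ is $\Theta(1/\log^2n)$. This holds whether the supremum is over all closed-form networks and depths, or over depth two alone.*

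**Is the Optimum Reached Without Corruption?** Even on clean data it need not be. The following example satisfies the hypothesis stated by Wu et al. and contradicts Parts I and II of their Theorem 1. Its proof is in App. B.

**Theorem 2.** *Let $\tau\ge100$, and let class $a$ consist of nine samples at $9e_a$ and one at $e_a$. Every closed-form network satisfies $\mathcal H_l\le0.865\,\mathcal H^*$ for all $l\ge1$. In particular, its kernels do not converge to NIK.*

## 4 MONOTONICITY

For distinct samples, the argument in Sec. 2 approaches the optimum by passing near the identity kernel. That layer gives up almost all of the objective already gained. We prove in App. C that this loss can be unavoidable.

**Theorem 3.** *For every $m\ge2$ and $\epsilon\in(0,1)$, there are a clean dataset with $m$ samples per class and a value $t_1$ such that:*

*I. the rows of $Z_1$ are distinct, as are those of $Z_2$, and*
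$$(1-\epsilon)\mathcal H^*\le\mathcal H_1<\mathcal H^*;$$

*II. every continuation that reaches $\mathcal H_L\ge\mathcal H_1+\epsilon(\mathcal H^*-\mathcal H_1)$ has a layer $1<l<L$ with*
$$\mathcal H_l\le(1+\epsilon)\,\mathcal H^*/m.$$

The level $\mathcal H^*/m$ is sharp. On any clean dataset where $Z_2$ has distinct rows, the argument in Sec. 2 makes $\mathcal H_2$ arbitrarily close to $\mathcal H^*/m$ and $\mathcal H_3$ arbitrarily close to $\mathcal H^*$. With $\mathcal H_1$ as the initial risk, Theorem 3 rules out monotone convergence from an arbitrary start.

**Conclusion.** With repeated inputs and a few corrupted labels, closed-form networks of unlimited depth have the same worst-case guarantee as networks of depth two. With distinct samples, a network whose objective has stalled may be two layers from the optimum, yet unable to approach it by any monotone path.

**Limitations.** Our examples use many classes and exact symmetry, so they do not settle the two-class case or generic data. The example in Theorem 1 uses new, rare labels. On clean data we only place the worst-case ratio between $(J-o(1))/\log^2N$ and $0.865$. The results concern the objective in Eq. (2) and convergence to NIK, and do not bound classification accuracy.

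## A Proof for Theorem 1

Lemma 1 identifies the constant. Lemmas 2 and 3 prove Part I, and Lemma 4 proves Part II. For $k\ge1$ and $x\ge0$, define
$$g_k(x)=\sqrt{2^k/k!}\;x^ke^{-x^2},\qquad \gamma_k=\int_0^\infty g_k(x)\,\frac{dx}{x}.$$
Each $g_k$ is unimodal, and $0\le g_k\le1$ because $\sum_kg_k^2\le1$.

**Lemma 1.** $\sum_{k\ge1}\gamma_k^2=J$.

*Proof.* Integration gives $\gamma_1^2=\pi/2$, $\gamma_2^2=1/2$ and $(k+1)(k+2)\gamma_{k+2}^2=k^2\gamma_k^2$. Hence $\Phi(x)=\sum_k\gamma_k^2x^k$ solves $(1-x^2)\Phi''-x\Phi'=1$ with $\Phi(0)=0$ and $\Phi'(0)=\pi/2$. It follows that $\Phi(x)=\frac\pi2\arcsin x+\frac12\arcsin^2x$. Let $x\uparrow1$. ∎

**Assumptions and Notations for Part I.**

1. Decreasing $\eta$ by a factor of at most 2, we assume that $1/\eta$ is an integer. We take $N$ large in terms of $\eta$. All asymptotics are for $N\to\infty$ with $\eta$ fixed.

2. The indices $i,j$ range over the integers in $[\log N,N]$. Let $n_i=\lfloor N^3/i\rfloor$ and $p_i=n_i/\sum_jn_j$.

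3. Let $\epsilon=N^{-7}$, $T=4\eta^{-2}\log(1/\epsilon)$, $\tau=\lceil e^{4T}\epsilon^{-6}\rceil$ and $\theta=1-1/\tau$.

4. Class $a\le\tau$ has one input $(i,a)$ for each $i$, repeated $n_i/\eta$ times. We give $n_i$ of these samples the new label $(i,a)$. This is an $(\eta,N)$-dataset with $n\le\tau N^4/\eta\le N^{C/\eta^2}$.

5. The label coordinates form $\tau$ blocks. In block $a$, coordinate $0$ stands for label $a$ and coordinate $i$ for label $(i,a)$. Input $(i,a)$ is placed at $e_a\otimes\mu_i$, where
$$\mu_i=p_i\big((1-\eta)e_0+\eta e_i\big).$$
This is its vector of label counts divided by $m$. It therefore comes from $XX^TY$ with one-hot $X$.

We have $p_i\ge N^{-2}$, and $|p_i-p_j|\ge N^{-4}$ for $i\ne j$. Also $\|\mu_i\|=\omega p_i$, where $\omega^2=(1-\eta)^2+\eta^2\in[1/2,1]$. Thus $\sum_i\|\mu_i\|\le1$, and for $i\neq j$,
$$\|\mu_i-\mu_j\|\ge\eta p_i,\qquad \big|\|\mu_i\|^2-\|\mu_j\|^2\big|\ge N^{-6},\qquad\langle\mu_i,\mu_j\rangle\ge N^{-4}/4. \tag{3}$$

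Consider preactivations of the form
$$z_{i,a}=(e_a-\mathbf 1/\tau)\otimes u_i+(\mathbf 1/\sqrt\tau)\otimes w_i,$$
where each $u_i$ has nonnegative entries. The squared distance from $z_{i,a}$ to $z_{j,a}$ is
$$d_{ij}^2=\|w_i-w_j\|^2+\theta\|u_i-u_j\|^2.$$
The squared distance to $z_{j,b}$ with $b\ne a$ is $d_{ij}^2+2\langle u_i,u_j\rangle$. Write the two kernel values and their difference as
$$A_{ij}=e^{-td_{ij}^2},\qquad B_{ij}=A_{ij}e^{-2t\langle u_i,u_j\rangle},\qquad E_{ij}=A_{ij}-B_{ij}\ge0.$$
After division by $m$, Eq. (1) gives $\sum_jA_{ij}\mu_j$ in block $a$ and $\sum_jB_{ij}\mu_j$ in every other block. The form is therefore preserved, with
$$u_i'=\sum_jE_{ij}\mu_j,\qquad w_i'=\sqrt\tau\sum_j(B_{ij}+E_{ij}/\tau)\mu_j. \tag{4}$$

Call such a state *trapped* if $\|u_i\|\le1$ for all $i$ and every pair $i\ne j$ is either

- *far*: $\|w_i-w_j\|\ge1/\epsilon$, or
- *reset*: $\|u_i-\mu_i\|\le\epsilon$ and $\|u_j-\mu_j\|\le\epsilon$.

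The input has $u_i=\mu_i$, so it is trapped.

**Lemma 2.** *For every $t>0$, the layer maps a trapped state to a positive multiple of a trapped state.*

*Proof.* Every pair $i\neq j$ in a trapped state satisfies
$$d_{ij}\ge\frac\eta2\|u_i\|,\qquad \|w_i-w_j\|^2+\theta\big|\|u_i\|^2-\|u_j\|^2\big|\ge\epsilon. \tag{5}$$
This is immediate for a far pair. For a reset pair it follows from Eq. (3), since $\sqrt\theta(\eta p_i-2\epsilon)\ge\eta(p_i+\epsilon)/2$ and $\theta(N^{-6}-4\epsilon)\ge\epsilon$.

Let $\xi=\min(1,2t)$. Since $E_{ij}\le\xi$, we have $\|u_i'\|\le\xi$. We show that the new state divided by $\xi$ is trapped. Take $i\ne j$ with $\|u_i\|\le\|u_j\|$.

*Case 1: $t\|u_i\|^2\ge T$.* Here $\xi=1$. By Eq. (5), $E_{ik}\le A_{ik}\le e^{-\eta^2T/4}=\epsilon$ for every $k\ne i$. Also $1-E_{ii}=e^{-2t\|u_i\|^2}\le\epsilon$. Eq. (4) gives $\|u_i'-\mu_i\|\le\epsilon$. The same argument applies to $j$, so the pair is reset.

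*Case 2: $t\|u_i\|^2<T$.* By Eq. (5),
$$d_{ij}^2+2\langle u_i,u_j\rangle\ \ge\ \|w_i-w_j\|^2+\theta\big(\|u_i\|^2+\|u_j\|^2\big)\ \ge\ \epsilon+2\theta\|u_i\|^2\ \ge\ \frac\epsilon2+2\|u_i\|^2.$$
Since $B_{ii}=e^{-2t\|u_i\|^2}\ge e^{-2T}$, this gives
$$B_{ii}-B_{ji}\ge e^{-2T}(1-e^{-t\epsilon/2})\ge e^{-2T}\xi\epsilon/8.$$
Among the vectors $\mu_k$, only $\mu_i$ has a nonzero coordinate $i$. Reading that coordinate in Eq. (4),
$$\frac{\|w_i'-w_j'\|}{\xi}\ \ge\ \sqrt\tau\,\eta p_i\Big(\frac{e^{-2T}\epsilon}{8}-\frac1\tau\Big)\ \ge\ \frac{\eta N^{-2}}{16\,\epsilon^2}\ \ge\ \frac1\epsilon.$$
The pair is therefore far. ∎

**Lemma 3.** *In a trapped state, $\mathcal H\le J\mathcal H^*/\log^2N$ for every $t>0$.*

*Proof.* In Eq. (2), each original label contributes $(1-\eta)^2m^2\theta\sum_{i,j}p_ip_jE_{ij}$. Each new label $(i,a)$ contributes at most $2\eta^2p_i^2m^2$. Hence
$$\frac{\mathcal H}{\mathcal H^*}\le(1-\eta)^2\sum_{i\ne j}p_ip_jE_{ij}+2\sum_ip_i^2. \tag{6}$$
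Uniformly in $i$, we have $p_i=(1+o(1))/(i\log N)$. Since $i\ge\log N$, the last sum is $O(\log^{-3}N)$.

A far pair has $E_{ij}\le2te^{-t/\epsilon^2}\le\epsilon^2$. A reset pair has
$$E_{ij}\le e^{-t\theta\|u_i-u_j\|^2}\big(1-e^{-2t\langle u_i,u_j\rangle}\big).$$
By Eq. (3), these two exponents are within factors $1\pm1/N$ of $t\|\mu_i-\mu_j\|^2$ and $2t\langle\mu_i,\mu_j\rangle$. Moreover, $|e^{-(1+b)x}-e^{-x}|\le|b|$ whenever $x\ge0$ and $|b|\le1/2$.

Put $x_i=\sqrt t\,\|\mu_i\|$ and $\lambda=(1-\eta)^2/\omega^2<1$. For both kinds of pair,
$$E_{ij}\le\frac2N+e^{-x_i^2-x_j^2}\big(e^{2\lambda x_ix_j}-1\big)=\frac2N+\sum_{k\ge1}\lambda^kg_k(x_i)g_k(x_j).$$

Extend the definition of $n_i$ to $i=N+1$, and let $\ell_i=\log(n_i/n_{i+1})$. Then $\ell_i=(1+o(1))/i\le2/\log N$. The points $\log x_i$ are the right endpoints of consecutive intervals of lengths $\ell_i$. Since $g_k$ has total variation at most 2,
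$$\sum_i\ell_ig_k(x_i)\le\gamma_k+4/\log N.$$
Therefore, uniformly in $t$ and in the state,
$$\sum_{i\ne j}p_ip_jE_{ij}\le\frac2N+\frac{1+o(1)}{\log^2N}\sum_{k\ge1}\lambda^k\Big(\gamma_k+\frac4{\log N}\Big)^2\le\frac{J+o(1)}{\log^2N}.$$
For large $N$, the factor $(1-\eta)^2$ in Eq. (6) absorbs the error terms. ∎

Lemmas 2 and 3 give Part I by induction on the layer.

**Lemma 4.** *Part II of Theorem 1 holds.*

*Proof.* We now consider an arbitrary $(\eta,N)$-dataset, and $i$ indexes its samples. As $t_1\to\infty$, row $i$ of $Z_2/m$ tends to $v_i$, the vector of label counts at its input divided by $m$. By continuity, it suffices to find $t_2=s^2$ that gives the claimed inequality strictly at the points $v_i$.

*Step 1: test functions.* Choose $M$ with $J_M=\sum_{k\le M}\gamma_k^2>J-\delta/2$, and let $h=\sum_{k\le M}\gamma_kg_k$. Then $\int_0^\infty h(x)\,dx/x=J_M$.

For different pairs $(a,k)$, the functions
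$$\sqrt{(2t_2)^k/k!}\;z_a^ke^{-t_2\|z\|^2}=g_k(s\|z\|)\,(z_a/\|z\|)^k$$
are orthonormal in the Hilbert space of the Gaussian kernel (Steinwart et al., 2006). They are coordinates of the feature map obtained by expanding $e^{2t_2\langle z,z'\rangle}$. For each original label $a$, define
$$f_a(z)=\sum_{k\le M}\gamma_kg_k(s\|z\|)\,(z_a/\|z\|)^k,\qquad F_a=f_a-\frac1\tau\sum_{b\le\tau}f_b.$$
Set $F_a=0$ for new labels. Then $\sum_aF_a=0$, $\sum_a\|F_a\|^2=(\tau-1)J_M$, and $|F_a(v_i)|\le h(s\|v_i\|)$.

Let $\pi_a$ be the fraction of samples labeled $a$, so that $\sum_{a\le\tau}|\pi_a-1/\tau|\le2\eta$. Cauchy–Schwarz in Eq. (2) gives
$$\sqrt{(\tau-1)J_M\mathcal H}\ \ge\ S(s):=\sum_i\Big[F_{y_i}(v_i)-\sum_{a\le\tau}\Big(\pi_a-\frac1\tau\Big)F_a(v_i)\Big]. \tag{7}$$

*Step 2: good samples.* Call a sample *good* if its label is unchanged, its input occurs at least $\eta m/N$ times, and at most a fraction $\sqrt\eta$ of the labels at that input were changed. At most $(2\eta+\sqrt\eta)n$ samples are not good.

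Take $\eta$ small enough that $(M+2)\sqrt\eta<1$. A good sample with label $a$ and position $v$ satisfies
$$\frac{\eta}{2N}\le\|v\|\le1,\qquad\frac{v_a}{\|v\|}\ge1-\sqrt\eta,\qquad\sum_{b\ne a}\frac{v_b}{\|v\|}\le2\sqrt\eta.$$
Consequently,
$$F_a(v)\ge(1-1/\tau)\big(1-(M+2)\sqrt\eta\big)\,h(s\|v\|).$$

*Step 3: averaging over bandwidths.* Integrate $S(s)\,ds/s$ over $[\eta,2N/\eta^2]$. For a good sample, $s\|v\|$ covers $[\eta,1/\eta]$, so the integral of $h(s\|v\|)$ is at least $J_M-o_\eta(1)$. Here $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $N$ and the dataset.

For any other sample, the first term in Eq. (7) contributes at least $-J_M$. The terms containing $\pi_a$ contribute at least $-2\eta nJ_M$ in total. Since $n(1-1/\tau)=m(\tau-1)\ge n/2$,
$$\int S(s)\,\frac{ds}s\ge m(\tau-1)\big(J_M-o_\eta(1)\big).$$
The interval has logarithmic length $\log(2N/\eta^3)$. By Eq. (7), some $s$ therefore gives
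$$\mathcal H\ge\frac{J_M-o_\eta(1)}{\log^2(2N/\eta^3)}\,\mathcal H^*.$$
Choose $\eta$ small and then $N$ large. ∎

## B Proof for Theorem 2

**Notations.** The inputs are label counts, so they equal $XX^TY$ for one-hot $X$. Consider states in which the frequent input of class $a$ is at $e_a$ and the rare input is at $ue_a+w\mathbf 1$, with $0<u\le1$. Initially, after rescaling, $u=1/9$ and $w=0$.

The squared distance between the two inputs of a class is
$$D=(1-u-w)^2+(\tau-1)w^2\ge(1-1/\tau)(1-u)^2.$$
Between different classes, the squared distance is $2$ for two frequent inputs, $2u^2$ for two rare inputs, and $D+2u$ otherwise. Put
$$\kappa=e^{-tD},\quad\alpha=1-e^{-2t},\quad\beta=1-e^{-2tu^2},\quad\gamma=1-e^{-2tu},\quad U=9\alpha+\kappa\gamma.$$

Under Eq. (1), the frequent input receives $9+\kappa$ in its own coordinate and $9(1-\alpha)+\kappa(1-\gamma)$ in the others. The rare input receives $9\kappa+1$ and $9\kappa(1-\gamma)+1-\beta$, respectively. Translating and dividing by $U$ gives a state with
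$$Uu'=9\kappa\gamma+\beta,\qquad Uw'=8\kappa(1-\gamma)+1-\beta-9(1-\alpha),\qquad U(1-u'-w')=8(1-\kappa). \tag{8}$$
Since $\beta,\gamma\le\alpha$, we again have $0<u'\le1$.

**Lemma 5.** *At every layer, $u\le1/4$ or $D\ge9/4$.*

*Proof.* This holds initially. Suppose it holds at some layer and $u'>1/4$. We show that $D'\ge9/4$.

*Case 1: $D\ge9/4$.* Here $\kappa\le(1-\alpha)^{9/8}\le(1-\alpha)(1-\alpha/8)$. Hence $\kappa(1+\alpha/9)\le1-\alpha$, which gives $U\le9(1-\kappa)$. By Eq. (8), $1-u'-w'\ge8/9$, and so $w'<-5/36$. Thus
$$D'\ge(8/9)^2+99\,(5/36)^2>9/4.$$

*Case 2: $u\le1/4$.* Let $x=e^{-t/2}$. Then $\alpha=1-x^4$ and $\gamma\le1-x$. Also $\kappa\le x$, because $D>1/2$. Finally,
$$4\beta\le4(1-x^{1/4})=(1-x)\varphi(x),\qquad\varphi(x)=\frac4{1+x^{1/4}+x^{1/2}+x^{3/4}}.$$
The condition $u'>1/4$ reads $35\kappa\gamma+4\beta>9\alpha$. Dividing by $1-x$ gives
$$35x\ge35\kappa>9(1+x+x^2+x^3)-\varphi(x).$$
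Since $\varphi\le4$, we get $26x-9x^2-9x^3>5$, which forces $x>1/5$.

The function $\varphi$ is convex, as the reciprocal of a positive concave function. From $\varphi(1/5)<9/5$ and $\varphi(1)=1$ we obtain $\varphi(x)\le2-x$. Therefore
$$35x\ge35\kappa>7+10x+9x^2+9x^3. \tag{9}$$
The polynomial $25x-9x^2-9x^3$ increases to 7 on $[0,1/3]$, so Eq. (9) forces $x>1/3$.

Substitute Eq. (9), $1-\gamma\ge x$ and $4\beta\le(1-x)(2-x)$ into Eq. (8). Together with $\kappa\gamma\le x(1-x)$, this gives
$$Uw'\ge(1-x)\Big(\frac12+\frac{57}{20}x+\frac{171}{35}x^2+\frac{243}{35}x^3\Big),\qquad U\le(1-x)(9+10x+9x^2+9x^3).$$
It follows that
$$\frac{U(w'-0.16)}{1-x}\ge-0.94+1.25x+3.4x^2+5.5x^3.$$
The right side is increasing and is positive at $x=1/3$. Hence $D'\ge99\,(0.16)^2>9/4$. ∎

*Proof of Theorem 2.* If $D\ge9/4$, then $\kappa\gamma\le(1-\alpha)\alpha$. If $u\le1/4$, then $\kappa\gamma\le x(1-x)$. By Lemma 5, $\kappa\gamma\le1/4$ at every layer. Eq. (2) now gives
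$$\frac{\mathcal H_l}{\mathcal H^*}=\frac{81\alpha+\beta+18\kappa\gamma}{100}\le0.865.\qquad∎$$

## C Proof for Theorem 3

**Assumptions and Notations.**

1. Let $k=m+1$ and $G=\lceil2/\epsilon\rceil$. There are $\tau=Gk$ classes $(g,a)$, arranged in $G$ groups of $k$. Class $(g,a)$ has one sample $(g,a,b)$ for each $b\le k$ with $b\ne a$.

2. Let $P=nm(1-1/G)$, the value of the kernel that indicates the groups. Since $\mathcal H^*=nm(1-1/\tau)$, we have $(1-\epsilon)\mathcal H^*<P<\mathcal H^*$.

3. Let $T=\log(m/\epsilon)$. Choose $\rho_0\in(0,1/2]$ so small that
$$(k+e^T)\rho_0^2\le e^{-T}/4,\qquad3\rho_0nm\le\epsilon(\mathcal H^*-P)/2.$$

4. Let $\mathbf 1_g$ indicate the coordinates of group $g$. Call a state *paired* if, for some $0<\rho\le\rho_0$ and some real $\Lambda$,
$$z_{g,a,b}=\rho\,e_{g,a}-e_{g,b}+\Lambda\mathbf 1_g.$$
Its rows are distinct, but samples with the same $g$ and $b$ are close and have different labels. We write $s=2t$ in this normalization.

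**Lemma 6.** *If $s\le T$, the layer maps a paired state to a paired state, up to translation and scale.*

*Proof.* All distances between different groups are equal, so the coordinates outside a sample's group receive a common constant. Within the group, write $x=\rho e_a-e_b$. By Eq. (1), coordinate $(g,j)$ receives
$$e^{-s(1+\rho^2)}\sum_{b'\ne j}e^{s(\rho x_j-x_{b'})}=e^{-s(1+\rho^2)}F(x_j),$$
where
$$F(y)=Qe^{s\rho y}-e^{-s(1-\rho)y},\qquad Q=k-2+e^{-s\rho}+e^s.$$
The function $F$ is strictly increasing. The new state therefore has the required form, with
$$\rho'=\frac{F(\rho)-F(0)}{F(0)-F(-1)}>0.$$
For $y\le1$, the choice of $\rho_0$ gives
$$F''(y)=s^2e^{s\rho y}\big(Q\rho^2-(1-\rho)^2e^{-sy}\big)\le0.$$
Concavity implies $\rho'\le\rho$. ∎

**Lemma 7.** *A paired state has $\mathcal H\le P+\epsilon(\mathcal H^*-P)/2$ for every $s$. If $s>T$, it also has $\mathcal H\le(1+\epsilon)\mathcal H^*/m$.*

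*Proof.* Two different samples of one class have kernel value $e^{-s}$. Any two samples of one group have kernel value at least $e^{-s(1+\rho)^2}\ge e^{-s}-3\rho$. Using $\Gamma=YY^T-\mathbf 1\mathbf 1^T/\tau$,
$$\frac{\mathcal H}n\le1+(m-1)e^{-s}-\frac mG\big(e^{-s}-3\rho\big)\le m\Big(1-\frac1G\Big)+3\rho m.$$
The last step uses $m-1\ge m/G$. This proves the first bound.

If $s>T$, dropping the negative entries of $\Gamma$ gives
$$\mathcal H\le n(1-1/\tau)(1+me^{-T})=(1+\epsilon)\mathcal H^*/m.\qquad∎$$

*Proof of Theorem 3.* Let $X$ be paired with parameters $\rho_0$ and $\Lambda_0$. Its class sums are $(m\rho_0+1)e_{g,a}+(m\Lambda_0-1)\mathbf 1_g$. Up to scale, $Z_1=XX^TY$ is therefore paired with the same $\rho_0$, and its parameter $\Lambda$ tends to infinity with $\Lambda_0$.

Choose $t_1\le T/2$ small and then $\Lambda_0$ large. This makes $K_1$ arbitrarily close to the group indicator, and $\mathcal H_1$ arbitrarily close to $P$. By Lemma 6, $Z_2$ is paired. We can thus arrange both Part I and
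$$\mathcal H_1+\epsilon(\mathcal H^*-\mathcal H_1)>P+\epsilon(\mathcal H^*-P)/2.$$

Suppose $\mathcal H_L$ reaches the left side. By Lemma 7, $Z_L$ is not paired. Let $l<L$ be the first layer whose successor is not paired. Then $l>1$, the state $Z_l$ is paired, and Lemma 6 shows that this layer has $s>T$. Lemma 7 gives $\mathcal H_l\le(1+\epsilon)\mathcal H^*/m$, which is Part II. ∎
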